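# The Price of Open-Loop Exploration in Switching Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose rewards depend on a hidden Markov chain, with known observation model and unknown transition matrix. For this problem, Russo, Metelli and Restelli (2024) proved that an explore-then-commit algorithm has regret of order $(I^2T/\sigma^2)^{2/3}$, up to factors depending on the chain. Here $I$ is the number of arms and $\sigma$ is the smallest singular value of the observation matrix. We determine how far this bound can be improved by algorithms that estimate the model only from exploration rounds, fix the exploring arms at least two at a time, and otherwise act on beliefs.

For $I\ge4$ and large $I/\sigma^2$ and $T$, we construct instances with $O(\log(I/\sigma^2))$ states on which every such algorithm has regret $\min\{T,(IT/\sigma^2)^{2/3}\}$, up to logarithms of $I/\sigma^2$. We also prove a matching upper bound. If each exploring arm may instead react to the previous reward, then $\sigma$ disappears from the regret of explore-then-commit whenever all transition probabilities are at least a known $\epsilon>0$. Finally, we show that the optimal Lipschitz constant of the belief with respect to such transition matrices is asymptotic to $\frac14\epsilon^{-3/2}$. Earlier analyses use a constant of order $\epsilon^{-3}$.

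## 1 Introduction

In a Switching Latent Bandit, a hidden chain with $S$ states determines the reward distributions of $I$ arms. The learner knows these distributions but not the transition matrix. Its choices decide what it sees and have no effect on the chain.

The SL-EC algorithm of Russo et al. (2024) pulls pairs of arms on a fixed schedule, estimates the transition matrix, and then plays greedily on the estimated belief. Their Theorem 6.1 gives regret of order

$$
\left(\frac{L\,I^2\sqrt S}{\sigma^2\,\pi_{\min}}\;T\right)^{2/3},\qquad L=\frac{4S(1-\epsilon)^2}{\epsilon^3}+\sqrt S, \tag{1}
$$

where we omit the confidence, mixing and initialization terms. Here $\epsilon$ is the smallest transition probability and $\pi_{\min}$ is the smallest stationary probability.

The factor $\sigma^{-2}$ enters when the estimator inverts the observation matrix at two consecutive rounds. One might expect to remove it with longer windows, maximum likelihood, or a better choice of exploring arms. Indeed, every schedule visits the same hidden states, and the learner only needs to predict rewards. We show that none of these changes removes it.

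**Our Contribution.** Write $\kappa=I/\sigma^2$. All results assume transition probabilities of at least $\epsilon$.

- We prove a regret lower bound of order $(\kappa T)^{2/3}/\log^{8/3}\kappa$ for $I\ge4$, large $\kappa$ and $T\ge\kappa^2$ (Theorem 5.1). It covers all separated algorithms with open-loop exploration (Definition 3.1). These may use any estimator, choose each exploring pair from the earlier exploration data, and exploit with any belief-based policy. In our instances, $S$ and $1/\epsilon$ are polylogarithmic in $\kappa$.
- We prove the matching upper bound $5S\epsilon^{-5/3}(\kappa T)^{2/3}$ (Theorem 5.3). Within this class, the exponents of $\sigma$ and $T$ in (1) are therefore optimal, and the exponent of $I$ can be exactly halved.
- We show that feedback during exploration removes the dependence on $\sigma$, with no rank assumption (Theorem 5.4).
- We replace $L$ by $\frac14\epsilon^{-3/2}+\epsilon^{-1}$ for every $S$, and give a three-state example that attains the leading term (Theorem 5.2).

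## 2 Related Works

**Bandits with a hidden chain.** Zhou et al. (2021) obtain $\widetilde O(T^{2/3})$ regret by alternating uniform exploration with belief-based exploitation. Russo et al. (2025) obtain $\widetilde O(\sqrt T)$ regret when the known observation matrix of each action has full rank. Their algorithm learns from every round, so our lower bound does not apply to it.

**Lower bounds.** The exponent $2/3$ for algorithms that separate exploration from exploitation is classical (Babaioff et al., 2014; Slivkins, 2019). What we add is the dependence on the observation model.

Combination locks give lower bounds for POMDPs (Krishnamurthy et al., 2016; Liu et al., 2022). The closest work is Chen et al. (2023), who combine locks with weakly revealing observations. They obtain sample complexities with the inverse square of the revealing parameter, and a $T^{2/3}$ regret bound for multi-step revealing models. Their bounds hold for all algorithms, but their actions steer the state. Our chain cannot be steered, and our instances require a number of exploration samples proportional to $\sigma^{-4}$, up to logarithms. For logged data, Zhang and Jiang (2025) prove model-based upper bounds, and a lower bound for model-free methods only.

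Storing a running parity in a hidden state is an idea of Kearns et al. (1994) and Mossel and Roch (2005), who use it for computational hardness. We use it to build a lock that the learner opens by observing.

**Belief errors.** The constant $L$ comes from De Castro et al. (2017, Proposition 2.1), through Zhou et al. (2021). Contraction in Hilbert's metric, as in Le Gland and Oudjane (2004), leads to order $\epsilon^{-2}$. Chigansky and van Handel (2007) and Cohen and Fausti (2023) study the continuous-time problem. To our knowledge, the exponent $3/2$ is new.

## 3 Problem Formulation

There are $S\ge2$ states, $I$ arms and a finite set of rewards in $[0,1]$. The first state is uniform, and the chain $(s_t)$ has transition matrix $P$. In round $t$ the learner pulls $a_t$ and observes $r_t=r$ with probability $O((a_t,r),s_t)$. The vector $\mu(a)\in[0,1]^S$ lists the mean rewards of arm $a$. We use the two assumptions of Russo et al. (2024).

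**Assumption 3.1.** $P$ belongs to the set $\mathcal P_\epsilon$ of stochastic matrices with all entries at least $\epsilon>0$.

**Assumption 3.2.** $O$ has full column rank, with $\sigma_{\min}(O)\ge\sigma>0$.

The learner knows $O$, $\epsilon$ and the horizon $T$. Each column of $O$ has squared norm at most $I$, so $\kappa=I/\sigma^2\ge1$.

### 3.1 Beliefs and Regret

Let $D_t=\operatorname{diag}\,O((a_t,r_t),\cdot)$. A *filter* with stochastic matrix $Q$ starts from some belief at some round and follows

$$
b^Q_{t+1}=\frac{b^Q_tD_tQ}{b^Q_tD_t\mathbf 1}.
$$

If the denominator vanishes, $b_t^Q$ is first replaced by the uniform belief. The true belief $b_t$ is the filter with matrix $P$, started uniformly in round 1. The gap and the regret are

$$
G_t=\max_a\langle\mu(a),b_t\rangle-\langle\mu(a_t),b_t\rangle,\qquad \mathfrak R(T)=\mathbb E\sum_{t=1}^TG_t .
$$

In exploitation rounds, Russo et al. subtract the estimated value $\max_a\langle\mu(a),\widehat b_t\rangle$ instead. That difference can be negative, which makes it unsuitable for lower bounds. For a greedy learner both versions are at most $\|b_t-\widehat b_t\|_1$, which is the quantity their proof controls.

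### 3.2 Separated Algorithms

**Definition 3.1.** A *separated algorithm* keeps a log, which initially holds only its random seed.

1. It explores in disjoint batches of consecutive rounds within the horizon. The start, the length and all the arms of the next batch are functions of the current log. When a batch ends, its arms and rewards are appended to the log.
2. In every other round $t$, its arm is a function of $t$, the log, and the current beliefs of finitely many filters. Their matrices, starting rounds and starting beliefs are functions of $t$ and the log. Each filter processes every round since its start.

Its exploration is *open-loop* if every batch has at least two rounds.

SL-EC is of this kind, with or without offline arm selection. So is the algorithm of Zhou et al. (2021) when its filter is given $O$. The definition also allows the learner to re-estimate the model, and reconsider when and how to explore, after every pair of pulls.

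## 4 The Hard Instances

Fix $I\ge4$ and $\kappa$, and set

$$
\ell=4\lceil\log_2\kappa\rceil+1,\qquad M=2\ell,\qquad \gamma=\frac1{8M},\qquad \alpha=\frac1\gamma\sqrt{\frac8\kappa},\qquad \beta=\frac{4\alpha}{1-\alpha}.
$$

For $\kappa$ above an absolute constant $\kappa_0$, we have $\alpha\le1/5$, $M\le\kappa^2/4$, and

$$
\beta M\le\frac14,\qquad \frac1\kappa\le\beta^2\le\frac{12800\,M^2}{\kappa}. \tag{2}
$$

### 4.1 Transition Model

A state is a tuple $(k,p,c,u,x)$. The *stage* $k$ lies in $\{0,\dots,M-1\}$. The other coordinates are signs: a *pointer* $p$, a *cue* $c$, a carried bit $u$ and a mask $x$. Thus $S=16M$. We write $z=ux$.

For $|\theta|\le1/4$, the matrix $P_\theta$ acts as follows. With probability $\gamma$ the chain *jumps* to a uniform state. Otherwise it takes a *step*:

$$
k'=k+1 \bmod M,\qquad p'=c,\qquad u'=z\,\xi,\qquad c',x'\text{ independent fair signs}.
$$

A step into stage $\ell$ is *critical*. In a critical step, $\xi$ is an independent sign with mean $\theta$. In all other steps, $\xi=1$. We label each round by the transition that leads into it, and count round 1 as a jump.

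### 4.2 Observation Model

Each arm has two signs, $\operatorname{dir}(a)$ and $\operatorname{bet}(a)$, and all four combinations occur. Pulling $a$ generates a *signal* that contains:

- the triple $(k,p,c)$;
- the mask $x$, if $\operatorname{dir}(a)=p$ or $k=0$;
- the bit $u$, if $k=0$;
- a *probe*, which is blank with probability $1-\gamma$, equals $(u,x)$ with probability $\gamma\alpha$, and is otherwise a uniform pair of signs.

The likelihood of any probe value varies by a factor of at most $1+\beta$ across states. The mean reward is

$$
\mu(a,s)=\tfrac14+\tfrac14\mathbb 1\{\operatorname{dir}(a)=p\}+\tfrac14\mathbb 1\{k=0,\ \operatorname{bet}(a)=u\}.
$$

The reward itself is $\mu(a,s)+\omega\,\iota(\text{signal})$. Here $\omega$ is an independent fair sign and $\iota$ is a fixed injection of the signals into $(0,1/8)$. Given the arm, observing the reward is equivalent to observing the signal and $\omega$. In particular, a reward at stage 0 identifies the state.

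### 4.3 Why the Instances Are Hard

Stage 0 discloses a bit. The bit then travels around the cycle, where it is multiplied by a new mask in every round and once by $\xi$. A learner that follows the cues sees all the masks, so it can bet on the returning bit if it knows the sign of $\theta$.

An open-loop explorer must guess at least every other cue, and it loses the bit when it misses one mask. To learn $\theta$, it must then use a probe before the critical step and another after it. Each probe contributes a factor $\beta^2$ to the information, giving $\beta^4\approx\kappa^{-2}$ in total.

## 5 Theoretical Analysis

The proofs are in Appendix A.

### 5.1 Lower Bound

**Lemma 5.1.** *The instances of Section 4 satisfy Assumption 3.1 with $\epsilon=2/S^2$, and $\sigma_{\min}^2(O)\ge I/\kappa$.*

Fix $0<\Delta\le1/4$ and a separated algorithm with open-loop exploration. The subscripts $\pm$ refer to $\theta=\pm\Delta$. Let $n$ be the number of exploration rounds, and let $\mathcal L_\pm$ be the law of the final log.

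**Lemma 5.2.** *For an absolute constant $C_0$, we have $\mathrm{KL}(\mathcal L_+\|\mathcal L_-)\le C_0\,\Delta^2\beta^4\,\mathbb E_+n$.*

**Lemma 5.3.** *We have $\mathfrak R_\pm(T)\ge\mathbb E_\pm n/20$. For $T>M$, we also have*

$$
\mathfrak R_+(T)+\mathfrak R_-(T)\ge\frac{\Delta}{56M^2}\Big[(T-M)\big(1-\mathrm{TV}(\mathcal L_+,\mathcal L_-)\big)-(M+1)\,\mathbb E_+n\Big].
$$

Together, these give the main result.

**Theorem 5.1.** *There are absolute constants $c_0,C,\kappa_0>0$ with the following property. Let $I\ge4$, $\kappa=I/\sigma^2\ge\kappa_0$ and $T\ge\kappa_0^2$. There exist an observation model with $I$ arms and two transition matrices on $S\le C\log\kappa$ states, satisfying Assumptions 3.1 and 3.2 with $\epsilon=2/S^2$, such that every separated algorithm with open-loop exploration has*

$$
\mathfrak R(T)\ge\frac{c_0}{\log^{8/3}\kappa}\,\min\left\{T,\ \Big(\frac{I\,T}{\sigma^2}\Big)^{2/3}\right\}
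$$

*under one of the two matrices. The same bound holds for the regret against the optimal $T$-round policy that knows $P$ and observes only rewards.*

Hence any guarantee of the form $\mathrm{poly}(S,1/\epsilon)\,I^a\sigma^{-b}\,T^{2/3}$ for these algorithms needs $a\ge2/3$ and $b\ge4/3$. The ratio $I/\sigma^2$ is the natural parameter because it does not change when every arm is duplicated.

### 5.2 The Optimal Belief Error Constant

Let $\|\cdot\|_{\max}$ denote the largest absolute entry of a matrix.

**Theorem 5.2.** *Let $P,Q\in\mathcal P_\epsilon$ and start their filters from the same belief. For every observation model and every history of positive probability,*

$$
\|b_t^P-b_t^Q\|_1\le\Big(\frac1{4\epsilon^{3/2}}+\frac1\epsilon\Big)\|P-Q\|_{\max}\le\epsilon^{-3/2}\|P-Q\|_{\max}.
$$

*For $\epsilon<1/5$, no constant smaller than $(1-5\epsilon)/(4\epsilon^{3/2})$ is valid, even with three states, two Bernoulli arms and $O$ of full column rank.*

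The example perturbs only two entries. The exponent $3/2$ is therefore also optimal in the Frobenius norm, which is used in Proposition E.6 of Russo et al. (2024).

### 5.3 Upper Bounds

The first upper bound uses the pair-moment estimator of SL-EC with uniformly random arms, followed by a projection.

**Theorem 5.3.** *Under Assumptions 3.1 and 3.2, there is a separated algorithm with one open-loop exploration batch and greedy exploitation such that*

$$
\mathfrak R(T)\le\frac{5S}{\epsilon^{5/3}}\Big(\frac{I\,T}{\sigma^2}\Big)^{2/3}.
$$

For the values of $S$ and $\epsilon$ in Theorem 5.1, this bound and the trivial bound $T$ match the lower bound up to a power of $\log\kappa$.

The second upper bound allows batches of length one. It still logs only a short initial phase.

**Theorem 5.4.** *Under Assumption 3.1 alone, there is a separated algorithm that explores only during the first $O\big(I^{1/3}T^{2/3}+T^{1/3}\epsilon^{-1}\log(4T)\big)$ rounds and has*

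$$
\mathfrak R(T)=O\Big(\frac{S^2\log(T/\epsilon)}{\epsilon}\,I^{1/3}\,T^{2/3}\Big).
$$

*The implied constants are absolute.*

With four arms and $T\ge\kappa^2$, fixing the exploring arms in pairs thus costs a factor $\sigma^{-4/3}$ on our instances, up to logarithms.

## 6 Discussion and Conclusions

The factor $\sigma^{-4/3}$ in the regret of SL-EC is caused by the way its data are collected. No estimator or belief-based planner removes it, while feedback during exploration does. In contrast, half of the exponent of $I$ in (1) and half of the exponent of $1/\epsilon$ in $L$ can be removed without feedback.

The results have three limitations. The lower bound concerns the algorithms of Definition 3.1 with open-loop exploration. It lets $S$ grow logarithmically with $\kappa$, and it does not determine the optimal dependence of the regret on $S$ and $\epsilon$. Finally, the algorithm of Theorem 5.4 enumerates a net of transition matrices and is not computationally efficient.

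## A Theoretical Results

### A.1 Proof of Lemma 5.1

Jumps give every transition a probability of at least $\gamma/S=2/S^2$.

Let $O_a$ consist of the rows of $O$ that belong to arm $a$. A reward identifies $(k,p,c)$, so $O_a$ splits into blocks of four columns, indexed by $(u,x)$. In each block, at most eight nonzero rows share a given nonblank probe value. Summing these rows, for each of the four probe values, gives the matrix

$$
\gamma\Big(\alpha\,\mathrm{Id}_4+\frac{1-\alpha}4\mathbf 1\mathbf 1^\top\Big),
$$

whose smallest singular value is $\gamma\alpha$. By Cauchy–Schwarz, every vector $y$ satisfies

$$
\|O_ay\|_2^2\ge\frac{\gamma^2\alpha^2}{8}\|y\|_2^2=\frac{\|y\|_2^2}{\kappa}.
$$

Summing over the arms proves the claim. □

### A.2 Proof of Lemma 5.2

Call an exploration round $t$ *open* if it is a step with $k_t\ne0$ and $\operatorname{dir}(a_t)=p_t$. Call an exploration round *revealing* if $k_t=0$.

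**Step 1: Long open runs are unlikely.** We claim that, given everything up to the end of round $v$,

$$
\Pr(\text{rounds }v+1,\dots,v+i\text{ are all open})\le2\cdot2^{-i/2}. \tag{P.1}
$$

Suppose that $w+1$ is an exploration round other than the first of its batch. Then this fact and the arm $a_{w+1}$ are determined before round $w$. In this case put $Y_w=2\cdot\mathbb 1\{c_w=\operatorname{dir}(a_{w+1})\}$, and otherwise put $Y_w=1$. Each $c_w$ is a fresh fair sign, so $\prod_{w=v+1}^{v+i-1}Y_w$ has conditional mean one.

No two consecutive rounds both start a batch, and an open round $w+1$ has $\operatorname{dir}(a_{w+1})=c_w$. On the event in (P.1), the product is therefore at least $2^{\lfloor(i-1)/2\rfloor}$. Markov's inequality gives (P.1).

**Step 2: A better-informed observer.** Consider an observer who knows the seed. In each round $t$, it first learns whether the round is a jump, together with $(k_t,p_t,c_t)$. It then receives

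- the reward $r_t$, if $t$ is an exploration round;
- the bit $z_t$, if $t$ is not open and $k_t\ge\ell$.

The observer can reconstruct the log, so it suffices to bound the divergence between the two laws of its data. The first part of each round has the same conditional law in both models. Let $K_t$ be the conditional divergence of the second part. The chain rule gives

$$
\mathrm{KL}(\mathcal L_+\|\mathcal L_-)\le\mathbb E_+\sum_tK_t.
$$

Let $m_t^\pm$ be the observer's posterior mean of $z_t$ after round $t$. After the first part of round $t$, the mask $x_t$ is fair and independent of $u_t$. The conditional mean of $u_t$ is

$$
\bar u_t^\pm=\begin{cases}0&\text{in a jump,}\\ \pm\Delta\, m_{t-1}^\pm&\text{in a critical step,}\\ m_{t-1}^\pm&\text{in any other step.}\end{cases}
$$

We need three facts about the updates.

*(a) We have $m_t^+=m_t^-$ whenever $k_t<\ell$ or $t$ is not open.* After a jump, the two priors agree. At stage 0, either $z_t$ is observed or both means are zero. Steps into stages $1,\dots,\ell-1$ preserve equality. In the remaining case, the observer is given $z_t$.

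*(b) In an open round,*

$$
|m_t^\pm|\le|\bar u_t^\pm|+\beta,\qquad |m_t^+-m_t^-|\le(1+\beta)\,|\bar u_t^+-\bar u_t^-|.
$$

Indeed, the likelihood of $u_t$ is proportional to $1+hu_t$, where $(1+|h|)/(1-|h|)\le1+\beta$. Hence $m_t=x_t(\bar u_t+h)/(1+h\bar u_t)$. Its absolute value is at most $|\bar u_t|+|h|$. Its derivative in $\bar u_t$ has absolute value at most $(1+|h|)/(1-|h|)$.

*(c) If $t$ is neither open nor revealing and $k_t<\ell$, then $|m_t^\pm|\le\beta$.* Either $x_t$ is unseen or the round is a jump. In both cases $z_t$ is fair before the probe is taken into account, and the probe likelihood varies by a factor of at most $1+\beta$.

**Step 3: The divergence of one round.** Put $d_t=|\bar u_t^+-\bar u_t^-|$. We have $K_t=0$ if $d_t=0$. We also have $K_t=0$ outside exploration, since $z_t$ is independent of $u_t$.

Consider then an exploration round $t$ with $d_t>0$. It must be a step. Let $v$ be the last round before $t$ that is not open, and put $i=t-v-1$. Open rounds advance the stage and avoid stage 0, so $i<M$. By (a), there is a critical round $t_0\in(v,t]$. It is unique, and $k_v<\ell$.

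Let $m=m^+_{t_0-1}=m^-_{t_0-1}$. If $v$ is not revealing, then (b) and (c) give $|m|\le(i+1)\beta$. In all cases, (b) and (2) give

$$
d_t\le2\Delta|m|(1+\beta)^M\le4\Delta|m|,\qquad |\bar u_t^\pm|\le\Delta+\beta M\le\tfrac12 .
$$

If $t$ is revealing, data processing and $\mathrm{KL}\le\chi^2$ give

$$
K_t\le\frac{d_t^2}{1-(\bar u_t^-)^2}\le2d_t^2.
$$

If $t$ is not revealing, the observer receives the probe, the sign $\omega$, and at most one of $x_t$ and $z_t$. Each of these two bits is by itself fair and independent of $u_t$. The laws $q_{1}$ and $q_{-1}$ of the data given $u_t$ therefore satisfy $|q_1-q_{-1}|\le\beta\min(q_1,q_{-1})$. The two predictive laws are mixtures of $q_1$ and $q_{-1}$, and they differ pointwise by $d_t|q_1-q_{-1}|/2$. Hence $K_t\le\beta^2d_t^2/4$.

Let $j\in\{0,1,2\}$ count the revealing rounds among $v$ and $t$. We have shown that

$$
K_t\le32\,\Delta^2(i+1)^2\beta^{4-2j}.
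$$

If $v$ is revealing, then $t_0-v=\ell$. If $t$ is revealing, then $t-t_0=\ell$. Thus $i\ge j(\ell-1)$, and (2) gives $\beta^{-2j}\le\kappa^j\le2^{i/4}$. Therefore

$$
K_t\le32\,\Delta^2\beta^4\,(i+1)^2\,2^{i/4}. \tag{P.2}
$$

**Step 4: Summation.** In Step 3, round $v+1$ is an exploration round, and this is known at the end of round $v$. Summing (P.2) over $v$ and $i$ and applying (P.1), we obtain

$$
\mathbb E_+\sum_tK_t\le64\,\Delta^2\beta^4\,\mathbb E_+n\,\sum_{i\ge0}(i+1)^2\,2^{-i/4}.
$$

The series converges, which proves the lemma. □

### A.3 Proof of Lemma 5.3

Let $B_t$ be the mean of $u_t\mathbb 1\{k_t=0\}$ under $b_t$. For $t\ge2$, the mean of $p_t$ under $b_t$ is $(1-\gamma)c_{t-1}$. Consequently,

$$
G_t=\frac{1-\gamma}4\,\mathbb 1\{\operatorname{dir}(a_t)\ne c_{t-1}\}+\frac{|B_t|-\operatorname{bet}(a_t)B_t}8 . \tag{P.3}
$$

Call round $t$ a *mismatch* if $\operatorname{dir}(a_t)\neq c_{t-1}$. A mismatch has gap at least $1/5$.

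**Cost of exploration.** At least half of the exploration rounds are not the first of their batch. In such a round $t$, the arm was fixed before the fair sign $c_{t-1}$ was drawn. It is therefore a mismatch with conditional probability $1/2$. This gives $\mathfrak R_\pm(T)\ge\mathbb E_\pm n/20$.

**Cost of one lap.** Let $\mathcal D_v$ be the log at the start of round $v$. Let $N_v$ be the event that none of the rounds $v,\dots,v+M$ is an exploration round. This event is determined by $\mathcal D_v$.

Suppose that $N_v$ holds and $k_v=0$. The reward $r_v$ identifies $s_v$, so every running filter has a point mass at $s_v$ as its posterior. The arms in rounds $v+1,\dots,v+M$ are therefore functions of $\mathcal D_v$, $s_v$ and the rewards after $v$. In each model, the same is true of the gaps.

Call the lap from $v$ *regular* if, for all $v<w<v+M$, we have $k_w=w-v$, $p_w=c_{w-1}$, and a blank probe. These signals do not involve $u_w$. Given $\mathcal D_v$ and $s_v$, each regular sequence of rewards thus has the same probability in both models. Their total probability is at least $(1-\gamma)^{2M}\ge3/4$.

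Fix such a sequence. If some round $v<w<v+M$ is a mismatch, the gaps in the lap sum to at least $1/5$ in each model.

Otherwise, all the masks in these rounds are observed. Given its signal, each of these rounds is a step with probability

$$
\rho=\frac{1-\gamma}{1-\gamma+\gamma/(2M)}\ge1-\gamma,
$$

and the signal carries no information about $z_{w-1}$ or $\xi$. Round $w$ therefore multiplies the posterior mean of $z$ by $\rho x_w$, with an extra factor $\theta$ at stage $\ell$. Hence

$$
B_{v+M}=\theta\,(1-\gamma)\,\rho^{M-1}\,z_v\prod_{w=v+1}^{v+M-1}x_w .
$$

This has absolute value at least $7\Delta/8$ and opposite signs in the two models, while the learner's bet is the same. By (P.3), the two gaps in round $v+M$ sum to at least $7\Delta/32\ge\Delta/5$.

Define

$$
Z_v=\mathbb 1\{k_v=0\text{ and the lap from }v\text{ is regular}\}\sum_{w=v+1}^{v+M}G_w.
$$

On $N_v$, let $\psi_\pm(\mathcal D_v)\ge0$ be the conditional mean of $Z_v$ when $s_v$ is uniform on stage 0. The two cases above give

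$$
\psi_+(\mathcal D_v)+\psi_-(\mathcal D_v)\ge\frac34\cdot\frac\Delta5\ge\frac\Delta7 .
$$

**Summing over laps.** With probability at least $\gamma/M$, independently of the past, round $v$ is a jump to a uniform state of stage 0. Since $\mathcal D_v$ is a function of the final log,

$$
\mathbb E_+Z_v+\mathbb E_-Z_v\ge\frac{\gamma\Delta}{7M}\int_{N_v}\min(d\mathcal L_+,d\mathcal L_-)\ge\frac{\Delta}{56M^2}\Big(1-\mathrm{TV}(\mathcal L_+,\mathcal L_-)-{\Pr}_+(N_v^c)\Big).
$$

A regular lap has no interior visit to stage 0. Distinct regular laps therefore use disjoint rounds, and $\sum_{v\le T-M}Z_v\le\sum_{t\le T}G_t$. Each exploration round violates at most $M+1$ of the events $N_v$. Summing over $v\le T-M$ completes the proof. □

### A.4 Proof of Theorem 5.1

We may assume $T\ge\kappa^2$. Otherwise we use the construction with $\sqrt T$ in place of $\kappa$. That instance still satisfies Assumption 3.2, and it gives regret of order at least $T/\log^{8/3}\kappa$.

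Set

$$
R^*=\Big(\frac{\kappa T}{M^4}\Big)^{2/3},\qquad \Delta=\frac14\Big(\frac{\kappa^2}{M^2T}\Big)^{1/3}\le\frac14 .
$$

Then

$$
\frac{\Delta^2M^4R^*}{\kappa^2}=\frac1{16},\qquad \frac{\Delta T}{M^2}=\frac{R^*}4,\qquad R^*\le\frac{T}{M^{8/3}}.
$$

Suppose that both regrets are at most $c_1R^*$, for a small absolute constant $c_1$. Lemma 5.3 gives $\mathbb E_+n\le20c_1R^*$. By Lemma 5.2 and (2), the divergence between the logs is at most an absolute constant times $c_1$. For small $c_1$, Pinsker's inequality then gives $\mathrm{TV}(\mathcal L_+,\mathcal L_-)\le1/2$. We also have $(M+1)\mathbb E_+n\le T/8$ and $M\le T/4$. Lemma 5.3 now yields

$$
2c_1R^*\ge\frac{\Delta}{56M^2}\cdot\frac T4=\frac{R^*}{896},
$$

which is false for $c_1<1/1792$. Since $M=O(\log\kappa)$, the first claim follows.

For the second claim, consider a policy that knows $\theta$, copies the learner's first arm, and then plays greedily on its own history. Run it on the same states and probes as the learner, and let $B_t^\circ$ be its version of $B_t$. Its expected total reward exceeds the learner's by

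$$
\mathfrak R(T)-\frac18\sum_t\mathbb E\big(|B_t|-|B_t^\circ|\big).
$$

Let $F_t$ be the event that the learner has made a mismatch before round $t$ and after the most recent earlier visit to stage 0, if there is one. Outside $F_t$, we have $B_t=B_t^\circ$. Moreover, $|B_t|$ is at most the conditional probability that $k_t=0$. The sum is therefore at most $\sum_t\Pr(F_t,\ k_t=0)$.

Each round counted here can be charged to a different mismatch. The expected number of mismatches is at most $5\,\mathfrak R(T)$. The comparison policy, and hence the optimal one, gains at least $\frac38\mathfrak R(T)$ over the learner. □

### A.5 Proof of Theorem 5.2

We bound each term in the derivative of the filter by the amount of cancellation in the corresponding round. These amounts telescope.

**A one-step inequality.** Let $P\in\mathcal P_\epsilon$, let $\phi\ge0$ be a row vector, and let $g$ be a column vector with $\phi Pg=0$. With absolute values taken entrywise, we claim that

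$$
\phi\big(P|g|-|Pg|\big)\ge\frac{4\epsilon^{3/2}}{1+4\sqrt\epsilon}\,\|\phi\|_1\|g\|_1 . \tag{P.4}
$$

We may assume that both norms equal one. Let $g^+$ and $g^-$ be the positive and negative parts of $g$, with total masses $A$ and $B$. Changing the sign of $g$ if needed, assume $A\ge B$.

Put $x=Pg^+$ and $y=Pg^-$. Then $x_s\ge\epsilon A$ and $\epsilon B\le y_s\le B$ for every $s$. Also $B\ge\phi y=\phi x\ge\epsilon A>0$. Both $\epsilon(A-B)$ and $y_s-\epsilon B$ therefore lie in $[0,B]$, and so

$$
\min(x_s,y_s)\ge\epsilon B+\min\{\epsilon(A-B),\,y_s-\epsilon B\}\ge\epsilon B+\frac{\epsilon(A-B)(y_s-\epsilon B)}B .
$$

Average with weights $\phi_s$, and use $\phi y\ge\epsilon A$ and $A-B=1-2B$:

$$
\begin{aligned}
\sum_s\phi_s\min(x_s,y_s)&\ge(\epsilon+4\epsilon^2)B+\frac{\epsilon^2}B-4\epsilon^2\\
&\ge2\epsilon^{3/2}\big(\sqrt{1+4\epsilon}-2\sqrt\epsilon\big)
=\frac{2\epsilon^{3/2}}{\sqrt{1+4\epsilon}+2\sqrt\epsilon}.
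\end{aligned}
$$

The second line uses the AM–GM inequality. Since $P|g|-|Pg|=2\min(x,y)$ and $\sqrt{1+4\epsilon}\le1+2\sqrt\epsilon$, we obtain (P.4).

**Upper bound.** The set $\mathcal P_\epsilon$ is convex. It thus suffices to bound the derivative of $\langle b_t^P,f\rangle$ in a direction $E$, for all $P\in\mathcal P_\epsilon$ and $f\in[-1,1]^S$.

Let $\nu$ be the initial belief and put $\bar f=f-\langle b_t^P,f\rangle\mathbf 1$. For $1\le w<t$, define

$$
\phi_w=\frac{\nu D_1P\cdots PD_w}{\nu D_1P\cdots D_{t-1}P\mathbf 1},\qquad g_w=D_{w+1}P\cdots D_{t-1}P\bar f,
$$

so that $g_{t-1}=\bar f$. By the quotient rule, the derivative equals $\sum_w\phi_wEg_w$. Also $\phi_wPg_w=\langle b_t^P,\bar f\rangle=0$, so (P.4) applies to each pair $(\phi_w,g_w)$.

For $w\ge2$ we have $g_{w-1}=D_wPg_w$, and hence $\phi_{w-1}P|g_{w-1}|=\phi_w|Pg_w|$. Therefore

$$
\sum_w\phi_w\big(P|g_w|-|Pg_w|\big)\le\phi_{t-1}P|\bar f|=\langle b_t^P,|\bar f|\rangle\le1 .
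$$

The last step holds because a variable in $[-1,1]$ has variance at most one. Since $|\phi_wEg_w|\le\|E\|_{\max}\|\phi_w\|_1\|g_w\|_1$, inequality (P.4) bounds the derivative by

$$
\frac{1+4\sqrt\epsilon}{4\epsilon^{3/2}}\,\|E\|_{\max}.
$$

This is the first inequality of the theorem. The second follows from $\epsilon\le1/2$.

**Example.** Put $\eta=\epsilon/(1-2\epsilon)$. For small $\delta\ge0$, let

$$
P_\delta=\begin{pmatrix}\epsilon+\delta&\epsilon&1-2\epsilon-\delta\\ \epsilon&1-2\epsilon&\epsilon\\ 1/3&1/3&1/3\end{pmatrix}.
$$

The two arms have success probabilities $(1,\eta,0)$ and $(1,\sqrt\eta,0)$, so $O$ has full column rank. Start from the uniform belief, and consider many successes of the first arm followed by one success of the second.

A success of the first arm maps the ratio $\varrho=b(1)/b(2)$ to

$$
\frac{(1+\delta/\epsilon)\varrho+\eta}{\varrho+1}.
$$

By the Perron–Frobenius theorem, the iterates converge to the positive root $\varrho_\delta$ of $\varrho^2-(\delta/\epsilon)\varrho-\eta=0$. At $\delta=0$, this root equals $\sqrt\eta$ and has derivative $1/(2\epsilon)$.

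In this limit, the belief after the final success satisfies

$$
b(2)=\epsilon+(1-3\epsilon)\frac{\sqrt\eta}{\varrho_\delta+\sqrt\eta},\qquad \left|\frac{d\,b(2)}{d\delta}\right|_{\delta=0}=\frac{1-3\epsilon}{8\epsilon\sqrt\eta}.
$$

The $\ell_1$ distance between two beliefs is at least twice their difference in one coordinate, and $\|P_\delta-P_0\|_{\max}=\delta$. Every valid constant is thus at least

$$
\frac{(1-3\epsilon)\sqrt{1-2\epsilon}}{4\epsilon^{3/2}}\ge\frac{1-5\epsilon}{4\epsilon^{3/2}}.\qquad\square
$$

### A.6 Proof of Theorem 5.3

Put $A=S^{3/2}\epsilon^{-5/2}\kappa T\ge1$ and $N=\lceil A^{2/3}\rceil$. The claimed bound is $5A^{2/3}$, which is trivial if $2N>T$. Otherwise, pull independent uniform arms for $2N$ rounds.

Let $X_t$ be $I$ times the column of the pseudoinverse $O^\dagger$ indexed by $(a_t,r_t)$. Given the states, these vectors are independent. The mean of $X_t$ is the indicator vector of $s_t$, and

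$$
\mathbb E\big[\|X_t\|_2^2\mid s_t\big]\le I\,\|O^\dagger\|_F^2\le S\kappa .
$$

Let $\widehat W=\frac1N\sum_{j\le N}X_{2j-1}X_{2j}^\top$. Let $\pi_j$ be the law of $s_{2j-1}$ given all earlier states and rewards. Its entries are at least $\epsilon$, and the $j$-th summand has conditional mean $\operatorname{diag}(\pi_j)P$. Put $\bar\pi=\frac1N\sum_j\pi_j$ and $\overline W=\operatorname{diag}(\bar\pi)P$. Orthogonality of martingale differences gives

$$
\mathbb E\|\widehat W-\overline W\|_F\le S\kappa/\sqrt N .
$$

Let $W'$ be the Euclidean projection of $\widehat W$ onto the closed convex set of nonnegative matrices in which each entry is at least $\epsilon$ times its row sum. This set contains $\overline W$, so the projection does not increase the error. Normalize the rows of $W'$ to obtain $\widehat P\in\mathcal P_\epsilon$, replacing any zero row by the uniform one. With $E=W'-\overline W$,

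$$
\bar\pi(s)\big(\widehat P(s,s')-P(s,s')\big)=\sum_{s''}E(s,s'')\big(\mathbb 1\{s''=s'\}-\widehat P(s,s')\big).
$$

The right-hand side has absolute value at most $\sqrt S\|E\|_F$. Hence

$$
\mathbb E\|\widehat P-P\|_{\max}\le\frac{S^{3/2}\kappa}{\epsilon\sqrt N}.
$$

After exploring, play greedily on the filter with matrix $\widehat P$, started uniformly in round 1. Each gap is then at most $\|b_t-b_t^{\widehat P}\|_1$. Theorem 5.2 holds for every history, so it applies although $\widehat P$ depends on the data. We conclude that

$$
\mathfrak R(T)\le2N+A/\sqrt N\le5A^{2/3}.\qquad\square
$$

### A.7 Proof of Theorem 5.4

We combine tempered exponential weights, in the style of Zhang (2006), with inverse gap weighting (Lemma B.2). Predicting with a median lets us freeze the weights over long blocks.

Put $K=\lceil(T/I)^{1/3}\rceil$, $H=IK$ and $\tau=\lceil\epsilon^{-1}\log(4T)\rceil$. We may assume $I\le T$ and $K(\tau+H)\le T$, since otherwise the regret bound is trivial. Choose a net $\mathcal Q\subset\mathcal P_\epsilon$ of radius $\epsilon^{3/2}/(2T)$ in $\|\cdot\|_{\max}$, with $\log|\mathcal Q|=O(S^2\log(T/\epsilon))$.

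**The algorithm.** A block has $\tau$ rounds with a fixed arm, followed by $H$ *scored* rounds. At the start of a block, the filters of all $Q\in\mathcal Q$ restart from the uniform belief. Write $f_t^Q(a)=\langle\mu(a),b_t^Q\rangle$. Given a probability vector $w$ on $\mathcal Q$, let $\widehat f_t(a)$ be a $w$-weighted median of these predictions. In scored rounds, draw the arm from the distribution of Lemma B.2.

The first $K$ blocks form the exploration phase. They use weights $w_1,\dots,w_K$, where $w_1$ is uniform and

$$
w_{j+1}(Q)\propto w_j(Q)\exp\Big(-\frac12\sum_t\big(f_t^Q(a_t)-r_t\big)^2\Big).
$$

Here and below, sums over $t$ run over the scored rounds of block $j$. The algorithm then draws $J$ uniformly from $\{1,\dots,K\}$ and uses $w_J$ in all later blocks.

**Accuracy of the weights.** Put $f_t(a)=\langle\mu(a),b_t\rangle$, and let $Q^*$ be the net point closest to $P$. Theorem 5.2 and Lemma B.1 give $|f_t^{Q^*}(a)-f_t(a)|\le1/T$ in all scored rounds. Define

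$$
e_t^Q=f_t^Q(a_t)-f_t(a_t),\qquad d_j(Q)=\sum_t(e_t^Q)^2,\qquad Y_j(Q)=d_j(Q)-2\sum_te_t^Q\big(r_t-f_t(a_t)\big).
$$

Thus $Y_j(Q)$ is the squared loss of $Q$ minus that of $f_t$. Conditionally on the earlier blocks, Hoeffding's lemma gives $\mathbb E\,e^{-Y_j+d_j/2}\le1$. The AM–GM inequality then gives

$$
\mathbb E\,e^{-Y_j/2}\le\tfrac12\,\mathbb E\big[e^{-Y_j+d_j/2}+e^{-d_j/2}\big]\le1-\tfrac16\,\mathbb E\min(d_j,1).
$$

By the definition of the weights,

$$
\prod_j\langle w_j,e^{-Y_j/2}\rangle\ge|\mathcal Q|^{-1}\exp\Big(-\tfrac12\sum_jY_j(Q^*)\Big).
$$

Take logarithms and use $-\log y\ge1-y$ and $\mathbb E Y_j(Q^*)\le H/T^2$. With $m_j=\langle w_j,\min(d_j,1)\rangle$, we obtain

$$
\sum_{j\le K}\mathbb E\,m_j\le6\log|\mathcal Q|+3. \tag{P.5}
$$

**Accuracy of the median.** Let $\widehat d_j=\sum_t(\widehat f_t(a_t)-f_t(a_t))^2$. If $m_j\le1/4$, the matrices with $d_j(Q)<1$ have weight at least $3/4$. In each round, matrices of total weight at least $1/2$ have an error at least as large as the median's. The intersection of these sets has weight at least $1/4$, so $\widehat d_j\le4m_j$. It follows that $\min(\widehat d_j,1)\le4m_j$ in all cases.

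Apply Lemma B.2 up to and including the first round in which the running sum defining $\widehat d_j$ reaches one. The stopped sum is at most $2\min(\widehat d_j,1)$. The remaining rounds cost at most $H\,\mathbb 1\{\widehat d_j\ge1\}$. Therefore

$$
\mathbb E\sum_tG_t\le2I+5H\,\mathbb E\min(\widehat d_j,1)\le2I+20H\,\mathbb E\,m_j. \tag{P.6}
$$

**The commit phase.** Consider the nonnegative quantity

$$
\sum_t\Big(\max_af_t^{Q^*}(a)-f_t^{Q^*}(a_t)\Big).
$$

It depends only on the history within the block, and it differs from $\sum_tG_t$ by at most 2. Let $\Gamma(w,s)$ be its mean in a block with weights $w$ and initial state $s$.

Given the past, every initial state has probability at least $\epsilon$. Hence (P.5) and (P.6) give

$$
\epsilon\,\mathbb E\max_s\Gamma(w_J,s)\le2+2I+\frac{20H}K\big(6\log|\mathcal Q|+3\big)=O\big(IS^2\log(T/\epsilon)\big).
$$

Each later block has expected regret at most $\tau+2+\mathbb E\max_s\Gamma(w_J,s)$, and there are at most $T/H$ such blocks. Charging one for every exploration round, we get

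$$
\mathfrak R(T)\le K(\tau+H)+O\Big(\frac TK\cdot\frac{S^2\log(T/\epsilon)}\epsilon\Big).
$$

The choice of $K$ gives the result. □

## B Useful Lemmas

Both lemmas are known. We include their short proofs.

**Lemma B.1 (Forgetting; see Cappé et al., 2005).** *Two filters with the same matrix $P\in\mathcal P_\epsilon$ and strictly positive initial beliefs are within $2(1-\epsilon)^h$ in $\ell_1$ after $h$ common observations.*

*Proof.* Given the observations, the states form a Markov chain with kernels of the form $P(s,s')y(s')/(Py)(s)$. Each vector $y$ is nonnegative, nonzero and independent of the initial belief. Such a kernel is at least $\epsilon\,y(s')/\|y\|_1$, so it contracts total variation by a factor $1-\epsilon$. There are $h$ of them. □

**Lemma B.2 (Inverse gap weighting; Abe and Long, 1999; Foster and Rakhlin, 2020).** *Let $H>0$, $\widehat f\in\mathbb R^I$ and $g(a)=\max\widehat f-\widehat f(a)$. Let $p(a)=1/(\lambda+Hg(a))$, where $\lambda\in[1,I]$ makes $p$ a distribution. For every $f\in\mathbb R^I$,*

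$$
\max f-\langle p,f\rangle\le\frac{2I}H+2H\,\big\langle p,(\widehat f-f)^2\big\rangle .
$$

*Proof.* Put $e=\widehat f-f$ and let $a^*$ maximize $f$. The left-hand side equals

$$
\langle p,g\rangle-g(a^*)+\langle p,e\rangle-e(a^*).
$$

We have $\langle p,g\rangle\le(I-1)/H$ and $\langle p,e\rangle\le1/(4H)+H\langle p,e^2\rangle$. Finally,

$$
-e(a^*)\le Hp(a^*)e(a^*)^2+\frac1{4Hp(a^*)}\le H\langle p,e^2\rangle+\frac I{4H}+\frac{g(a^*)}4 .
$$

Adding these bounds proves the lemma. □
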